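# Deterministic grids of almost polynomial size for affinely parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random sampling solves a parameter-dependent linear matrix inequality (LMI) for almost all parameters without the curse of dimensionality. This paper shows that, for affine parameter dependence, a fixed explicit grid does so at almost polynomial cost. For $n$ parameters, matrix order $m$ and risk $\epsilon$, the grid has at most $n^4(m/\epsilon)^{O((\ln\ln(m/\epsilon))^{14})}$ points. Every affine LMI of order $m$ that holds on the grid holds on all but an $\epsilon$-fraction of the hypercube. The classical moment argument needs $n^{O(\ln(m/\epsilon))}$ points. The grid consists of vertices of the hypercube and $2n$ points on the coordinate axes, which lie outside the hypercube at distance $O(\ln^4(m/\epsilon))$. It is therefore useful when no single parameter is dominant. Gaussian parameters and high-dimensional balls are also covered, with an arbitrarily small fixed loss in the uncertainty level.

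Keywords: parameter-dependent linear matrix inequalities, derandomization, curse of dimensionality, random matrices, computational complexity.

## 1. Introduction

Many problems of robust and gain-scheduled control ask for a variable that satisfies an LMI at every value of a parameter. This is NP-hard even when the dependence is affine and the parameter set is a hypercube or a ball (see Ben-Tal & Nemirovski, 1998, 2002). Following Polyak and Tempo (2000), Oishi and Kimura (2001) showed that a randomized algorithm finds a variable valid for almost all parameters within an iteration bound independent of the parameter dimension. They regarded this as an advantage over gridding and other deterministic methods. The polynomial-time algorithms of Oishi (2007) and the scenario approach of Calafiore and Campi (2006) also rely on random samples.

We ask how much of this advantage is due to randomness. Is there a small explicit grid such that an LMI valid on the grid is valid almost everywhere? Convexity alone cannot give one, because the convex hull of subexponentially many points of the hypercube fills a vanishing part of it (Bárány & Füredi, 1987). The order $m$ of the matrix has to be used.

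Two deterministic approaches are available. Tractable sufficient conditions lose a factor in the uncertainty level. This factor can grow like $\sqrt m$ in the worst-case setting (Ben-Tal & Nemirovski, 2002) and like $\sqrt{\ln m}$ in the probabilistic one (Ben-Tal & Nemirovski, 2009; So, 2011). Alternatively, one may take a grid that reproduces all moments up to order $O(\ln(m/\epsilon))$ and apply Markov's inequality to a trace moment. This folklore argument gives $n^{O(\ln(m/\epsilon))}$ points.

This paper makes the exponent of $n$ an absolute constant and the dependence on $m/\epsilon$ almost polynomial. In terms of random bits, the product $\ln n\cdot\ln(m/\epsilon)$ becomes the sum $\ln n+\ln(m/\epsilon)$, up to a power of $\ln\ln(m/\epsilon)$. For grids of our form, this is optimal up to that power. The result requires affine dependence, and the LMI has to hold at $2n$ additional points on the axes. The same grid contains a point at which any given matrix series nearly attains or exceeds its expected Gaussian norm.

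The closest results come from the theory of derandomization.

- Arunachalam and Yao (2022) use $\ln n\cdot\mathrm{poly}(\ln m)$ bits for LMIs with semidefinite and individually small coefficients. They approximate the probability from both sides, which we do not.
- Meka (2015) approximates expected Gaussian suprema over finite sets in deterministic polynomial time. This corresponds to diagonal matrices.
- Wang, Lau, and Zhou (2026) construct in polynomial time an outcome whose spectrum is close to that of the free model. Their error is small when the coefficients are sufficiently noncommutative.

We assume neither semidefiniteness nor any commutation property.

Several tools are borrowed. Reducing the dimension in stages while raising the independence is an idea found in Celis, Reingold, Segev, and Wieder (2013) and Gopalan, Kane, and Meka (2018). Gaussian and complex interpolation of traces are used by Tropp (2018) and Bandeira, Boedihardjo, and van Handel (2023). Tropp (2026) combines Stahl's theorem with Lindeberg's method. The new ingredients are Lemma 3, in which the number of samples depends on the influence of the replaced matrix rather than on $m$, and the greedy argument of Lemma 4.

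We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_r$ for the Schatten $r$-norm. Inequalities between real symmetric matrices refer to the semidefinite order. The vectors $e_i$ form the standard basis of $\mathbb R^n$, the vector $g$ is standard Gaussian, and $[N]=\{1,\dots,N\}$. The letter $C$ denotes absolute constants. Lists may contain repetitions.

## 2. Main results

We consider the following problem.

**Problem.** Let $V(q,p)$ be a symmetric matrix of order $m\ge2$, affine in the variable $q$ for each $p$ and affine in the parameter $p\in\mathbb R^n$ for each $q$. Given a distribution of $p$ and $0<\epsilon\le1/2$, find deterministically a $q$ with $\mathrm{Prob}\{V(q,p)\not\le O\}\le\epsilon$. □

Call $p$ *$\sigma$-dominated* if $\mathrm E\,\varphi(p)\le\mathrm E\,\varphi(\sigma g)$ for every convex $\varphi$. Besides $\sigma g$ itself, there are two main examples.

- The uniform distribution on $[-1,1]^n$ is $4/5$-dominated. Indeed, $|p_i|$ is stochastically smaller than $4|g_i|/5$, and the average of $\varphi$ over all signs increases with the magnitudes.
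- The uniform distribution on the ball of radius $\sigma\sqrt{n-1}$ is $\sigma$-dominated. This follows from Jensen's inequality, since the expected length of $g$ is at least $\sqrt{n-1}$.

Fix $0<a\le1/2$ and a sufficiently large absolute constant $C_0$. Let $k$ and $K$ be the smallest powers of two with

$$k\ge\frac{C_0}{a}\ln\frac{m}{a\epsilon},\qquad K\ge\frac{C_0}{a}\log_2k .$$

**Theorem 1.** *There is a set $S=S(n,m,\epsilon,a)$, consisting of vertices of $[-1,1]^n$ and the points $\pm k^4e_i$, with the following properties.*

*(i) $|S|\le n^4\,2^{CkK^{14}}$, and $S$ can be listed deterministically in time polynomial in this bound.*

*(ii) If $V(p)=V_0+\sum_ip_iV_i$ is symmetric of order $m$ and $V(x)\le O$ for all $x\in S$, then $\mathrm{Prob}\{V(p)\not\le O\}\le\epsilon$ for every $(1-a)$-dominated $p$.*

For fixed $a$, the bound in (i) is the one in the abstract. Part (ii) will follow from a statement on random matrices.

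**Theorem 2.** *Let $A(x)=\sum_ix_iA_i$ be symmetric of order $m$. If $\|A(x)\|\le1$ on $S$, then*

$$\mathrm E\exp\frac{k\|A(g)\|}{1+a/4}\le4\mathrm e^k .$$

*In particular, $\mathrm E\|A(g)\|\le(1+a)\max_{x\in S}\|A(x)\|$ for arbitrary symmetric $A_1,\dots,A_n$ of order $m$.*

Our problem is thus reduced to the finite system

$$V(q,x)\le O\quad(x\in S).\tag{1}$$

**Corollary 1.** *(i) Let $p$ be uniform on $[-1,1]^n$ and take $a=1/5$. Every solution of (1) solves the Problem. If (1) has no solution, then no $q$ satisfies the LMI on $[-1,1]^n\cup\{\pm k^4e_i\}$.*

*(ii) Let $p$ be uniform on the ball of radius $(1-a)\sqrt{n-1}$, where $n\ge k^8$. Every solution of (1) solves the Problem. If (1) has no solution, then no $q$ satisfies the LMI on the concentric ball whose radius is $1+3a$ times as large.*

This follows from Theorem 1, because $S$ lies in the ball of radius $\sqrt n$ when $n\ge k^8$. Any ellipsoid reduces to the ball in (ii) by an affine change of the parameter.

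**Remark.** The system (1) can be solved by running the correction step of Polyak and Tempo cyclically over $S$. Suppose that the variable domain has diameter $R$ and contains a ball of solutions of known radius $r$. By Proposition 1 of Oishi and Kimura (2001), there are at most $R^2/r^2$ corrections. A pass without a correction is a termination rule that never errs. □

Some nonconvex dependence is covered as well.

**Corollary 2.** *Let $V(p^1,\dots,p^D)$ be affine in each block $p^j\in\mathbb R^n$, and let the blocks be independent and $(1-a)$-dominated. Put $S_j=S(n,\,m|S_1|\cdots|S_{j-1}|,\,\epsilon/D,\,a)$. If $V\le O$ on $S_1\times\dots\times S_D$, the violation probability is at most $\epsilon$. For fixed $D$ and $a$, this grid has at most $(nm/\epsilon)^{O((\ln\ln(nm/\epsilon))^{14D})}$ points.*

**Proof.** Replace $S_j$ by $p^j$ for $j=D,\dots,1$ in turn. Each time, apply Theorem 1 to the block-diagonal matrix indexed by $S_1\times\dots\times S_{j-1}$, conditionally on $p^{j+1},\dots,p^D$. Each step fails with probability at most $\epsilon/D$. The size bound follows by iterating Theorem 1(i). □

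A polynomial dependence on $m/\epsilon$ cannot be avoided. The next statement is proved in Appendix E.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c$, and let a grid consist of $M\ge1$ points of $[-1,1]^n$ and the points $\pm\Lambda e_i$, where $0\le\Lambda\le\sqrt n$. If it has property (ii) of Theorem 1 for the uniform distribution on the hypercube, then $M\ge c\min\{(m/\epsilon)^c,\mathrm e^{cn}\}$.*

## 3. Construction of the grid

For powers of two $N,B$ and $r\ge2$, let $\mathcal F_r(N,B)$ be the standard family of maps $[N]\to[B]$ with uniform, $r$-wise independent values. It comes from the polynomials of degree less than $r$ over the field with $\max(N,B)$ elements, and has $\max(N,B)^r$ members.

Let $n'$ be the least power of two with $n'\ge\max(n,2)$. Let $\mathcal Y$ be the list of rows of the Sylvester–Hadamard matrix of order $n'$, cut to their first $n$ entries. The average of $yy^{\mathrm T}$ over $\mathcal Y$ is $I$. Let $L$ be the least integer with $K^{3L}\ge k$, and put

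$$b=k^8,\qquad R_\ell=K^{3\ell},\qquad N_\ell=2^{K^{3(L-\ell+2)}},\qquad B_\ell=N_{\ell-1}/N_\ell .$$

Note that $1\le L\le\log_2k$ and $R_{L-1}<k\le R_L\le K^3k$.

A *cell of level $\ell$* is a list of $N_\ell$ members of $\mathcal Y$. A tree of cells is determined by a *root* $c_0\in\mathcal F_2(N_0,n')$, read as a cell of level 0, and by *shifts* $\phi_\ell\in\mathcal F_{KR_\ell}(N_\ell,B_\ell)$ for $\ell\in[L]$. Arrange a cell $c$ of level $\ell-1$ as an array $c(u,w)$ with $u\in[N_\ell]$ and $w\in[B_\ell]$. Its *children* are

$$c_f=\big(c(u,\ \phi_\ell(u)+f(u))\big)_{u\in[N_\ell]},\qquad f\in\mathcal F_2(N_\ell,B_\ell),$$

where the addition is modulo $B_\ell$.

**Algorithm.** Execute Step 0, and then Steps 1–4 for all possible choices.

0. Output $\pm k^4e_i$ for $i\in[n]$. Output $\pm(s_{h(i)}y_i)_{i\in[n]}$ for all $h\in\mathcal F_2(n',b)$, $y\in\mathcal Y$ and $s\in\mathcal F_2(b,2)$, reading $s$ as a vector of signs.
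1. Choose $h\in\mathcal F_2(n',b)$, a root and shifts. Put $\mathcal C_0=\{c_0\}$.
2. For $\ell=1,\dots,L$, choose a nonempty set $\mathcal C_\ell$ of at most $R_\ell$ children of members of $\mathcal C_{\ell-1}$.
3. Choose nonnegative integers $t_c$, $c\in\mathcal C_L$, with sum $KR_L$. Let $\Omega$ be the list made of $t_c$ copies of $c$ and $t_c$ copies of $-c$ for each $c$.
4. Choose a member of $\mathcal F_{10k}(b,|\Omega|)$, read as vectors $y^1,\dots,y^b\in\Omega$. Output $\pm x$, where $x_i=y^{h(i)}_i$. □

The set of outputs is $S$.

**Proof of Theorem 1(i).** There are at most $(2nb)^2(2nN_0)^2$ choices of $h$ and $c_0$. The shift $\phi_\ell$ has at most $N_{\ell-1}^{KR_\ell}=2^{K^{3L+10}}\le2^{kK^{13}}$ choices. The set $\mathcal C_\ell$ has at most $(R_{\ell-1}N_{\ell-1}^2)^{R_\ell}$ choices, which is fewer. Steps 3 and 4 have at most $2^{CkK^6}$ choices, and Step 0 gives $O(n^3b^4)$ points. Since $L\le K$, the bound follows. Each output is computed by finite-field arithmetic on lists no longer than this bound. □

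## 4. Validity of the grid

We replace $A(g)$, level by level, by Gaussian matrices built from shorter cells, losing little of its size. At the last level we compare with the points of Step 4.

Throughout, a Gaussian matrix is centered, real symmetric and of order $m$. Its size is measured by

$$F(X)=\ln\mathrm E\,\mathrm{tr}\,\mathrm e^{kX},\qquad\nu(X)=\inf\{t>0:F(X/t)\le k\}.$$

The trace exponential is convex and $F(O)=\ln m\le k/2$. Hence $\nu$ is a norm on jointly Gaussian matrices, and it does not decrease when an independent Gaussian matrix is added. Also $F(X/\nu(X))=k$ for $X\ne O$.

**Lemma 1.** *For a Gaussian matrix $X$ and $0\le u\le1$:*

*(i) $\nu(X)\le1+u$ implies $F(X)\le k(1+6u)$;*

*(ii) $F(X)\ge k(1-u)$ implies $\nu(X)\ge1-2u$;*

*(iii) $F(X)\le k(1+u)$ implies $\nu(X)\le1+2u$.*

The proof is in Appendix A. Most of the work goes into the following special case of Theorem 2.

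**Proposition 2.** *Suppose that $\|A(x)\|\le1$ on $S$, and that some $h\in\mathcal F_2(n',b)$ satisfies $\sum_{h(i)=j}A_i^2\le k^{-3}I$ for all $j\in[b]$. Then $\nu(A(g))\le1+a/8$.*

We fix such $A$ and $h$ until this proposition is proved. Put

$$Y_j(y)=\sum_{h(i)=j}y_iA_i,\qquad X_y=\sum_{j\in[b]}g_jY_j(y).$$

Averaging $A(x)^2\le I$ over the signs $s$ of Step 0 gives

$$\mathrm EX_y^2=\sum_jY_j(y)^2\le I\qquad(y\in\mathcal Y).\tag{2}$$

For a list $c$, let $X_c$ be a Gaussian matrix whose covariance is the average of those of $X_y$, $y\in c$. Then $X_{\mathcal Y}$ has the law of $A(g)$. Let $M_c$ be the average over $y\in c$ of

$$M_y=\mathrm E[X_y\otimes X_y]\oplus Y_1(y)^2\oplus\dots\oplus Y_b(y)^2 .$$

The next lemma is proved in Appendix B.

**Lemma 2.** *There are a root and shifts such that $\|M_{c_0}-M_{\mathcal Y}\|\le N_0^{-1/4}$, and $\|M_{c'}-M_c\|\le N_\ell^{-1/4}$ whenever $c'$ is a child of level $\ell$ of a cell $c$ of the tree.*

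We fix this tree. For a Gaussian matrix $Y$, define the linear map $\Phi_Y(M)=\mathrm E[YMY]$. Its norm on the Schatten 2-class is $\|\mathrm E[Y\otimes Y]\|$. It is completely positive and self-adjoint, so its norm on every Schatten class is at most $\|\mathrm EY^2\|$.

Let $H,X,X'$ be independent Gaussian matrices and $W=H+\sqrt{1-s}\,X+\sqrt s\,X'$. Gaussian integration by parts and Duhamel's formula give

$$\frac{\mathrm d}{\mathrm ds}\mathrm E\,\mathrm{tr}\,\mathrm e^W=\int_0^{1/2}\mathrm E\,\mathrm{tr}\big[(\Phi_{X'}-\Phi_X)(\mathrm e^{\theta W})\,\mathrm e^{(1-\theta)W}\big]\,\mathrm d\theta.\tag{3}$$

Here $\frac12\int_0^1$ has been replaced by $\int_0^{1/2}$, using the symmetry $\theta\leftrightarrow1-\theta$.

The following lemma is the main analytic step, and is proved in Appendix C. The number $G$ bounds the influence of $X$ in the presence of $H$. The required $\ln N$ is proportional to $G$ and does not involve $m$ directly.

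**Lemma 3.** *Let $G\ge4$, $v\ge1$ and $N\ge(2vK^3)^{2KG}$. Let $f$ be uniform on a finite set. For each value of $f$, let $H,X,X_f$ be independent Gaussian matrices, where $H$ and $X$ do not depend on $f$. Assume the following.*

*(a) $\|\mathrm EX^2\|\le v$, $\|\mathrm EX_f^2\|\le v$ and $\|\mathrm E[X_f\otimes X_f]-\mathrm E[X\otimes X]\|\le vN^{-1/4}$ for every $f$.*

*(b) $\Phi_{X_f}-\Phi_X=N^{-1}\sum_{u\in[N]}\Delta_u$. As functions of $f$, the linear maps $\Delta_u$ are pairwise independent with mean zero. They have norm at most $2v$ on every Schatten class.*

*(c) $\mathrm E\,\mathrm{tr}\,\mathrm e^{H+X}=\mathrm e^k$, and $\mathrm E\,\mathrm{tr}\,\mathrm e^{H+3KY}\le\mathrm e^{k+G}$ for $Y=X$ and for every $Y=X_f$.*

*Then some $f$ satisfies $\ln\mathrm E\,\mathrm{tr}\,\mathrm e^{H+X_f}\ge k-300\,G/K^3$.*

For nonnegative weights $\tau$ on cells, put $X_\tau=\sum_c\sqrt{\tau_c}\,X_c$ with independent summands. For a set $\mathcal C$ of cells, let $\mu(\mathcal C)$ be the maximum of $\nu(X_\tau)$ over weights on $\mathcal C$ with total at most one. Put $\eta=10^6/K$, which is less than one.

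**Lemma 4.** *Let $\ell\in[L]$, and let $\mathcal C$ be a set of at most $R_{\ell-1}$ cells of level $\ell-1$ in the tree, with $\mu(\mathcal C)\ge1/2$. Then there is a set $\mathcal D$ of at most $R_\ell$ of their children with $\mu(\mathcal D)\ge(1-\eta)\mu(\mathcal C)$.*

**Proof.** Write $\mu=\mu(\mathcal C)$, $R=R_{\ell-1}$ and $\delta=1/(100K^2R)$. We make weight on parents slightly more expensive than weight on children. For a set $\mathcal D$ of children and weights $\tau$ on $\mathcal C\cup\mathcal D$, define

$$\mathrm{cost}(\tau)=(1+\eta)\sum_{c\in\mathcal C}\tau_c+\sum_{c\in\mathcal D}\tau_c,\qquad J(\mathcal D)=\max_{\mathrm{cost}(\tau)\le1}\nu(X_\tau).$$

Then $J(\mathcal D)\ge\mu/\sqrt{1+\eta}$. Let $\tau$ attain $J=J(\mathcal D)$. We claim that if $\tau_c\ge\delta$ for some $c\in\mathcal C$, then some child $c_f$ satisfies

$$J(\mathcal D\cup\{c_f\})\ge(1+\eta\delta/8)J.\tag{4}$$

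Suppose not. By homogeneity, for every $f$, all weights $\tau'$ on $\mathcal C\cup\mathcal D\cup\{c_f\}$ satisfy

$$\nu(X_{\tau'})\le(1+\eta\delta/8)\,J\sqrt{\mathrm{cost}(\tau')}.\tag{5}$$

Put $\tau^\circ=\tau-\delta\mathbf 1_c$. We apply Lemma 3 to

$$H=\frac kJX_{\tau^\circ},\quad X=\frac{k\sqrt\delta}JX_c,\quad X_f=\frac{k\sqrt\delta}JX_{c_f},\quad v=k^2,\quad N=N_\ell,\quad G=\frac{4k}R=400K^2k\delta .$$

We have $4\le G\le4K^{3(L-\ell+1)}$ and $\log_2(2k^2K^3)\le K$, so $N$ is large enough. Condition (a) follows from (2), Lemma 2 and $\delta\le J^2$. Condition (b) holds because $c_f$ selects one uniform entry from each row of $c$, pairwise independently.

For (c), the equality holds since $F(X_\tau/J)=k$. If $c'$ is $c$ or one of its children, (5) gives

$$\nu\big(X_{\tau^\circ+9K^2\delta\mathbf 1_{c'}}\big)\le(1+\eta\delta/8)\sqrt{1+18K^2\delta}\;J\le(1+10K^2\delta)J .$$

Lemma 1(i) now gives the inequality in (c), because $60K^2k\delta\le G$.

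Lemma 3 provides $f$ such that $\tau'=\tau^\circ+\delta\mathbf 1_{c_f}$ satisfies $F(X_{\tau'}/J)\ge k(1-0.12\eta\delta)$. By Lemma 1(ii), $\nu(X_{\tau'})\ge(1-0.24\eta\delta)J$. However, $\mathrm{cost}(\tau')\le1-\eta\delta$, so (5) gives $\nu(X_{\tau'})\le(1-3\eta\delta/8)J$. This contradiction proves the claim.

Start from $\mathcal D=\emptyset$ and add children according to (4). Stop when $J\ge2\mu$, or when the maximizer has $\tau_c<\delta$ for all $c\in\mathcal C$. This takes at most $1+17/(\eta\delta)\le K^3R=R_\ell$ steps.

Now delete the weights on $\mathcal C$ and use the triangle inequality. In the first case the deleted part has norm at most $\mu$, so $\mu(\mathcal D)\ge\mu$. In the second it has norm at most $\sqrt{R\delta}\,\mu=\mu/(10K)$. Then $\mu(\mathcal D)\ge(1-\eta/2-1/(10K))\mu\ge(1-\eta)\mu$. □

The last lemma returns from Gaussian matrices to the grid. It is proved in Appendix D.

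**Lemma 5.** *Let $\Omega$ be a list produced in Step 3. If the average of $Y_j(y)^2$ over $\Omega$ is at most $2k^{-3}I$ for every $j$, then $\nu(X_\Omega)\le1+C\ln(km)/k$.*

**Proof of Proposition 2.** We may assume that $\nu_*=\nu(X_{\mathcal Y})\ge1$. Apply (3) with $H=O$, $X=kX_{\mathcal Y}/\nu_*$ and $X'=kX_{c_0}/\nu_*$. By Lemma 2, the map $\Phi_{X'}-\Phi_X$ has norm at most $\sqrt m\,k^2N_0^{-1/4}\le1$ on every Schatten class. Hölder's inequality therefore gives $F(X_{c_0}/\nu_*)\ge k-1$. By Lemma 1(ii), $\mu(\mathcal C_0)\ge(1-2/k)\nu_*$.

Since $L\eta\le10^6a/C_0$, we can apply Lemma 4 at all levels with $\mu$ staying above $1/2$. We obtain sets $\mathcal C_1,\dots,\mathcal C_L$ allowed in Step 2. Let $\tau$ attain $\mu(\mathcal C_L)$. Since $|\mathcal C_L|\le R_L$, there are integers $t_c\ge(K-1)R_L\tau_c$ with sum $KR_L$. By monotonicity of $\nu$, the corresponding list $\Omega$ satisfies

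$$\nu(X_\Omega)\ge(1-1/K)^{1/2}(1-\eta)^L(1-2/k)\,\nu_* .$$

The average of $Y_j(y)^2$ over $\mathcal Y$ is $\sum_{h(i)=j}A_i^2$. By Lemma 2, its average over $\Omega$ has norm at most $k^{-3}+\sum_{\ell=0}^LN_\ell^{-1/4}\le2k^{-3}$. Thus Lemma 5 applies. Both $L\eta$ and $\ln(km)/k$ are arbitrarily small multiples of $a$ when $C_0$ is large, so $\nu_*\le1+a/8$. □

**Proof of Theorem 2.** The axis points give $\|A_i\|\le k^{-4}$. The derivation of (2) used only Step 0, and averaging it over $y$ gives $\sum_iA_i^2\le I$. For each $h$ put

$$\Sigma_j=\sum_{h(i)=j}A_i^2,\qquad\Xi_h=\sum_j\Sigma_j^2 .$$

By pairwise independence,

$$\mathrm E_h\Xi_h=\Big(1-\frac1b\Big)\sum_iA_i^4+\frac1b\Big(\sum_iA_i^2\Big)^2\le2k^{-8}I .$$

Let $\Pi_h$ be the spectral projection of $\Xi_h$ onto $[0,k^{-6}]$. Then $\|\Sigma_j\Pi_h\|\le k^{-3}$, so

$$\sum_{h(i)=j}(\Pi_hA_i\Pi_h)^2\le\Pi_h\Sigma_j\Pi_h\le k^{-3}I .$$

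Hence Proposition 2 applies to $A^h=\Pi_hA\Pi_h$ for every $h$.

Moreover, $\mathrm E_h(I-\Pi_h)\le k^6\,\mathrm E_h\Xi_h\le2k^{-2}I$. Fix $g$, and take a unit vector $w$ with $|w^{\mathrm T}A(g)w|=\|A(g)\|$. For at least half of the maps $h$, the vector $(I-\Pi_h)w$ has length at most $2/k$. For these maps, $\|A^h(g)\|\ge(1-4/k)\|A(g)\|$. Therefore

$$\mathrm E\exp\frac{k\|A(g)\|}{1+a/4}\le2\,\mathrm E_h\mathrm E\exp\frac{k\|A^h(g)\|}{1+a/8}\le4\,\mathrm E_h\mathrm E\,\mathrm{tr}\exp\frac{kA^h(g)}{1+a/8}\le4\mathrm e^k .$$

The last assertion of the theorem follows by Jensen's inequality and scaling. □

**Proof of Theorem 1(ii).** Since $S=-S$, we have $\pm\sum_ix_iV_i\le-V_0$ on $S$. Thus $-V_0\ge O$, and the axis points show that every $V_i$ vanishes on the kernel of $V_0$. Put $A_i=(-V_0)^{-1/2}V_i(-V_0)^{-1/2}$, using the pseudoinverse. Then $\|A(x)\|\le1$ on $S$, and $\|A(p)\|\le1$ implies $V(p)\le O$. Markov's inequality, domination and Theorem 2 give

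$$\mathrm{Prob}\{\|A(p)\|>1\}\le4\exp\Big(k-\frac{k}{(1-a)(1+a/4)}\Big)\le4\mathrm e^{-3ak/4}\le\epsilon.\qquad\square$$

## 5. Example

This example shows that the axis points can be harmless. Consider quadratic stability of $\dot z=(A_0+\rho E)z$, where the $n=m^2$ entries of $E$ range over $[-1,1]$. The LMI for a Lyapunov matrix $\Theta>O$ is

$$V(\Theta,E)=(A_0+\rho E)^{\mathrm T}\Theta+\Theta(A_0+\rho E)+I\le O .$$

Suppose that $\Theta$ satisfies it on the whole hypercube and that $V_0=V(\Theta,O)<O$. Let $w$ have all entries equal to $m^{-1/2}$, and take $E_{ij}=\mathrm{sign}(\Theta w)_i$. Evaluating $w^{\mathrm T}Vw$ gives $2\rho m\lambda_{\min}(\Theta)\le\|V_0\|$.

At an axis point, $V-V_0$ has norm at most $2\rho k^4\|\Theta\|$. Hence $\Theta$ solves (1) whenever the product of the condition numbers of $\Theta$ and $V_0$ is at most $m/k^4$. For $\epsilon=m^{-10}$, this threshold has order $m/\ln^4m$. The grid then has at most $m^{O((\ln\ln m)^{14})}$ points, against $m^{O(\ln m)}$ for the moment argument and $2^{m^2}$ for the full vertex set.

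## 6. Conclusion

For affine LMIs that also hold at the points $\pm k^4e_i$, an explicit grid of almost polynomial size gives the probabilistic guarantee usually obtained by sampling. The grid depends neither on the data nor on the number of design variables.

The constants make this a result on complexity rather than a practical method. Three questions remain open: whether the size can be made polynomial, whether the axis points can be dropped for the hypercube, and whether general polynomial dependence can be treated. Our guarantee is also one-sided. An LMI with small violation probability may fail at a grid point.

## A. Proof of Lemma 1

Let $\nu(Y)\le1$ and $\lambda=\lambda_{\max}(kY)$. Jensen's inequality gives $\mathrm E\lambda\le k$. As a function of the underlying standard Gaussian vector, $\lambda$ is $\sigma$-Lipschitz, where $\sigma^2$ is the largest variance of $kw^{\mathrm T}Yw$ over unit vectors $w$. Since $\mathrm e^{kw^{\mathrm T}Yw}\le\mathrm{tr}\,\mathrm e^{kY}$, we have $\sigma^2/2\le k$. Gaussian concentration gives

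$$F(2Y)\le\ln m+2\mathrm E\lambda+2\sigma^2\le7k .$$

The function $t\mapsto F(tY)$ is convex and even, which proves (i).

If $t=\nu(X)<1$, convexity gives $F(X)\le(1-t)k/2+tk$, which proves (ii). For (iii), take $t=1/(1+2u)$. Then $F(tX)\le(1-t)k/2+tk(1+u)=k$.

## B. Proof of Lemma 2

We have $\|M_y\|\le1$ by (2) and the inequality $\pm2Y\otimes Y\le Y^2\otimes I+I\otimes Y^2$. The order of $M_y$ is $m'=m^2+bm\le N_0^{1/4}$.

Choose the root and shifts independently and uniformly. Pairwise independence gives $\mathrm E\|M_{c_0}-M_{\mathcal Y}\|_2^2\le m'/N_0$. The root therefore fails with probability at most $N_0^{-1/4}$.

A cell $c'$ of level $\ell$ is specified by a path $(f_1,\dots,f_\ell)$. Fix the path, and condition on the root and $\phi_1,\dots,\phi_{\ell-1}$. This fixes the parent $c$. Put $N=N_\ell$ and $r=KR_\ell$. Then $N(M_{c'}-M_c)$ is a sum of $N$ centered, $r$-wise independent symmetric matrices of norm at most 2. Its $r$th trace moment is the same as under full independence.

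For independent signs $s_u$, symmetric $T_u$ and even $r$, the matrix Khintchine inequality states that $\mathrm E\,\mathrm{tr}(\sum s_uT_u)^r\le r^{r/2}\,\mathrm{tr}(\sum T_u^2)^{r/2}$ (Mackey, Jordan, Chen, Farrell, & Tropp, 2014). After symmetrization, it bounds our moment by $m'(16rN)^{r/2}$. Since $16r\le16K^4k\le N^{1/4}$,

$$\mathrm{Prob}\{\|M_{c'}-M_c\|>N^{-1/4}\}\le m'\big(16r/\sqrt N\big)^{r/2}\le m'N^{-r/8}=m'N_0^{-K/8}.$$

There are at most $LN_0^{2L}$ paths, and $K\ge32L$. The total failure probability is thus less than one.

## C. Proof of Lemma 3

Expectations in this appendix include $f$. Put

$$\omega=1/G,\qquad U=\sqrt{1-s}\,X+\sqrt s\,X_f,\qquad W=H+U,\qquad Z=Z(s)=\mathrm E\,\mathrm{tr}\,\mathrm e^W .$$

We shall prove that

$$|Z'|\le300\,GK^{-3}Z\quad\text{whenever }Z\ge\mathrm e^{k-G}.\tag{6}$$

Since $Z(0)=\mathrm e^k$ and $300<K^3$, continuity then gives $\ln Z(1)\ge k-300G/K^3$, which proves the lemma. Fix $s$ with $Z\ge\mathrm e^{k-G}$.

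For a random matrix $M$ and $0<\theta\le1$, write $|M|_\theta=(\mathrm E\|M\|_{1/\theta}^{1/\theta})^\theta$. Hölder's inequality reads $|MM'|_{\theta+\theta'}\le|M|_\theta|M'|_{\theta'}$. Also $|\mathrm E\,\mathrm{tr}M|\le|M|_1$ and $|\mathrm e^{\theta W}|_\theta=Z^\theta$. For a complex matrix $M$ with Hermitian part $\mathrm{Re}\,M$, we have (Bhatia, 1997, Theorem IX.3.1)

$$\|\mathrm e^{\theta M}\|_{1/\theta}\le(\mathrm{tr}\,\mathrm e^{\mathrm{Re}\,M})^\theta.\tag{7}$$

*Analytic bounds.* Let $Y$ be a copy of $X$ or of $X_f$, independent of $H$ and $U$ given $f$. For real $\alpha,\beta\in[-K,K]$, the matrix $H+\alpha U+\beta Y$ is a convex combination of $H\pm3KX$, $H\pm3KX_f$ and $H\pm3KY$. By (c), its expected trace exponential is at most $\mathrm e^{k+G}\le\mathrm e^{2G}Z$. Hence (7) gives

$$|\mathrm e^{\omega(H+zU+tY)}|_\omega\le\mathrm e^2Z^\omega\qquad(z,t\in\mathbb C,\ |z|,|t|\le K).\tag{8}$$

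The coefficient of $t^2$ in $\mathrm e^{\omega(M+tY)}$, averaged over $Y$ given $f$, is

$$D_Y(M)=\iint_{0\le\alpha\le\beta\le\omega}\mathrm e^{\alpha M}\,\Phi_Y(\mathrm e^{(\beta-\alpha)M})\,\mathrm e^{(\omega-\beta)M}\,\mathrm d\alpha\,\mathrm d\beta .$$

Cauchy's estimate on the circle $|t|=K$ gives

$$|D_Y(H+zU)|_\omega\le\mathrm e^2K^{-2}Z^\omega\qquad(|z|\le K).\tag{9}$$

Put $\gamma_Y(\theta)=\mathrm E\,\mathrm{tr}[\Phi_Y(\mathrm e^{\theta W})\mathrm e^{(1-\theta)W}]$, which is nonnegative. By cyclicity of the trace and (9),

$$\int_0^\omega\Big(1-\frac\theta\omega\Big)\gamma_Y(\theta)\,\mathrm d\theta=G\,\mathrm E\,\mathrm{tr}\big[D_Y(W)\mathrm e^{(1-\omega)W}\big]\le\mathrm e^2GK^{-2}Z.\tag{10}$$

By (3), $Z'=\int_0^{1/2}\gamma\,\mathrm d\theta$, where $\gamma=\gamma_{X_f}-\gamma_X$. We split this as $I_1+I_2+I_3$, with

$$I_1=\int_{\omega/K}^{1/2}\min\Big(\frac\theta\omega,1\Big)\gamma\,\mathrm d\theta,\qquad I_2=\int_0^{\omega/K}\frac\theta\omega\,\gamma\,\mathrm d\theta,\qquad I_3=\int_0^\omega\Big(1-\frac\theta\omega\Big)\gamma\,\mathrm d\theta .$$

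*The term $I_1$.* By (a), the map $\Phi_{X_f}-\Phi_X$ has norm at most $2v$ for the spectral norm and at most $vN^{-1/4}$ for the 2-norm. By Riesz–Thorin interpolation, its norm on the Schatten $1/\theta$-class is at most $2vN^{-\theta/2}$. For $\theta\ge\omega/K$ this is at most $K^{-3}$. Hence $|I_1|\le K^{-3}Z$.

*The term $I_2$.* On $[0,\omega/K]$ we have $\theta/\omega\le(2/K)(1-\theta/\omega)$. Since $|\gamma|\le\gamma_{X_f}+\gamma_X$, (10) gives $|I_2|\le4\mathrm e^2GK^{-3}Z$.

*The term $I_3$.* Define

$$\Psi(z)=\big[D_{X_f}(H+zU)-D_X(H+zU)\big]\,\mathrm e^{\omega(H+zU)} .$$

The identity in (10) gives $I_3=G\,\mathrm E\,\mathrm{tr}[\Psi(1)\mathrm e^{(1-2\omega)W}]$, so $|I_3|\le G\,|\Psi(1)|_{2\omega}Z^{1-2\omega}$. By (8) and (9), $|\Psi(z)|_{2\omega}\le2\mathrm e^4K^{-2}Z^{2\omega}$ for $|z|\le K$. Summing Cauchy's estimates for the Taylor coefficients yields

$$|\Psi(1)-\Psi(0)|_{2\omega}\le4\mathrm e^4K^{-3}Z^{2\omega}.\tag{11}$$

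It remains to bound $\Psi(0)=T\mathrm e^{\omega H}$. Here $T=N^{-1}\sum_uT_u$, and $T_u$ is the integral defining $D_Y(H)$ with $\Delta_u$ in place of $\Phi_Y$. For $0\le\alpha\le1/2-\omega$, Hölder's inequality and (b) give

$$\|T_u\mathrm e^{\alpha H}\|_{1/(\omega+\alpha)}\le v\,(\mathrm{tr}\,\mathrm e^H)^{\omega+\alpha}.$$

Given $H$, the $T_u$ are pairwise independent with mean zero. Moreover, $\mathrm E\,\mathrm{tr}\,\mathrm e^H\le Z$ by Jensen's inequality. The triangle inequality at $\alpha=0$ and orthogonality at $\alpha=1/2-\omega$ give

$$|T|_\omega\le vZ^\omega,\qquad|T\mathrm e^{(1/2-\omega)H}|_{1/2}\le vN^{-1/2}Z^{1/2}.$$

Stein's interpolation theorem, applied to $z\mapsto T\mathrm e^{zH}$, shows that $\|T\mathrm e^{\alpha H}\|_{1/(\omega+\alpha)}$ is log-convex in $\alpha$. By Hölder's inequality, so is $|T\mathrm e^{\alpha H}|_{\omega+\alpha}$. At $\alpha=\omega$, the weight of the second endpoint is $\omega/(1/2-\omega)\in[2\omega,1]$. Therefore

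$$|\Psi(0)|_{2\omega}\le vN^{-\omega}Z^{2\omega}\le K^{-3}Z^{2\omega}.$$

With (11), this gives $|I_3|\le(4\mathrm e^4+1)GK^{-3}Z$. Adding the three bounds proves (6).

## D. Proof of Lemma 5

Let $y^1,\dots,y^b$ be independent and uniform on $\Omega$. Put $\xi_j=Y_j(y^j)$ and $\xi=\sum_j\xi_j$. Each $\xi_j$ is symmetrically distributed, and $\|\xi_j\|\le1$ by (2). The matrix $X_\Omega$ has the law of $\sum_j\Gamma_j$, where the $\Gamma_j$ are independent Gaussian matrices with the covariances of the $\xi_j$.

*Comparison of $X_\Omega$ with $\xi$.* Stahl (2013) proved that for symmetric $M$ and $Y$ there is a positive measure $\varrho$ on $[-\|Y\|,\|Y\|]$ with $\mathrm{tr}\,\mathrm e^{M+tY}=\int\mathrm e^{tu}\,\mathrm d\varrho(u)$ for all real $t$. Fix $M$, and let $Q(Y)$ be the coefficient of $t^2$. It is a positive semidefinite quadratic form in $Y$. Since $u^2/2\le\cosh u-1\le(u^2/2)\cosh u$,

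$$Q(Y)\le\tfrac12\big(\mathrm{tr}\,\mathrm e^{M+Y}+\mathrm{tr}\,\mathrm e^{M-Y}\big)-\mathrm{tr}\,\mathrm e^M\le Q(Y)\cosh\|Y\|.\tag{12}$$

Let $\lambda\ge1$ and $\Gamma=k\Gamma_j/\lambda$, so that $\|\mathrm E\Gamma^2\|\le2/k$. The tail bound for Gaussian series (Tropp, 2012) gives $\mathrm{Prob}\{\|\Gamma\|>t\}\le2m\,\mathrm e^{-kt^2/4}$. Hence $\cosh\|\Gamma\|-1$ has $L^2$-norm at most $C(\ln m)/k$. Also $\mathrm EQ(\Gamma)^2\le3(\mathrm EQ(\Gamma))^2$. By the Cauchy–Schwarz inequality,

$$\mathrm E\big[Q(\Gamma)\cosh\|\Gamma\|\big]\le\Big(1+\frac{C\ln m}k\Big)\lambda^{-2}\,\mathrm EQ(k\xi_j).$$

Choose $\lambda^2=1+C(\ln m)/k$. Then (12) gives $\mathrm E\,\mathrm{tr}\,\mathrm e^{M+k\Gamma_j/\lambda}\le\mathrm E\,\mathrm{tr}\,\mathrm e^{M+k\xi_j}$ for every $M$. Replacing the summands one at a time, we obtain

$$F(X_\Omega/\lambda)\le\ln\mathrm E\,\mathrm{tr}\,\mathrm e^{k\xi}.\tag{13}$$

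*Bound on $\xi$.* The moment $\mathrm E\,\mathrm{tr}\,\xi^{10k}$ is unchanged if the $y^j$ are drawn as in Step 4. In that case $\xi=A(x)$ with $x\in S$, so the moment is at most $m$. Thus $\mathrm{Prob}\{\|\xi\|>t\}\le mt^{-10k}$.

For large $t$ we use a standard stopping argument. When a partial sum first exceeds $3r$ in norm, its norm is at most $3r+1$. To exceed $3r+3$ later, some partial sum of the remaining terms must exceed 2 in norm. By Lévy's inequality, with those terms placed first, this has probability at most $2\,\mathrm{Prob}\{\|\xi\|>2\}$. By induction, $\mathrm{Prob}\{\|\xi\|>3r\}\le(2m2^{-10k})^r$ for all integers $r\ge1$.

Since $\mathrm e^{kt}t^{-10k}\le\mathrm e^k$ on $[1,3]$, it follows that

$$\mathrm E\,\mathrm e^{k\|\xi\|}\le\mathrm e^k+2km\,\mathrm e^k+\sum_{r\ge1}\mathrm e^{3k(r+1)}(2m2^{-10k})^r\le4km\,\mathrm e^k .$$

By (13), $F(X_\Omega/\lambda)\le k+\ln(4km^2)$. Lemma 1(iii) completes the proof.

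## E. Proof of Proposition 1

We may assume that $\ln(2M)$ is at most a small constant times $n$. Put $t=\sqrt{2n\ln(2M)}\ge\Lambda$. Call $u\in\{\pm1\}^n$ *admissible* if $u^{\mathrm T}x\le t$ on the grid. By Hoeffding's inequality, at least half of all $u$ are admissible.

Condition on magnitudes with $\sum_i|p_i|\ge n/2$, an event of probability $1/2$. Let $\beta$ be the probability over signs that $\sum_i\pm|p_i|>t$. Montgomery-Smith (1990) showed that such a sum exceeds $C^{-1}\max\{\sum_i|p_i|w_i:|w_i|\le1,\ \sum_iw_i^2\le s^2\}$ with probability at least $C^{-1}\mathrm e^{-Cs^2}$. For $s\le\sqrt n$ this maximum is at least $s\sqrt n/2$. Hence $\beta\ge(2M)^{-C}$.

Let $\pi(p)$ be the fraction of admissible $u$ with $u^{\mathrm T}p>t$. It is at most $2\beta$, and its mean over the signs of $p$ is $\beta$. Thus $\pi(p)\ge\beta/2$ for at least a third of the signs.

Draw $m$ admissible vectors independently. For some outcome, the diagonal LMI formed by their inequalities holds on the grid and fails with probability at least $(1-\mathrm e^{-m(2M)^{-C}/2})/6$. For small $\epsilon$ this forces $m(2M)^{-C}\le C\epsilon$, which is the assertion.
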